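# Short Auxiliary Variables and Freedom of Choice in Bell's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement dependence in a Bell test can be bounded from data by placing the test in a triangle network with independent sources and recording an auxiliary variable. The available entropic and linear-programming bounds need this variable to be about as long as the settings. Here we determine how short it can be. For classical models with uniform $n$-bit settings, a single noiseless bit forces exact measurement independence. If the certificate must survive every perturbation of size $\varepsilon$ in total variation, the largest $\varepsilon$ attainable with $k\ge2$ auxiliary bits is of order $\min\{1,k/\log^*n\}$, where $\log^*$ is the iterated logarithm. At a small fixed noise level, $\Theta(\log^*n)$ bits are therefore necessary and sufficient. The same law gives the largest distance from the classical set that the quantum Hidden Matching test can reach when its settings and the auxiliary variable come from classical sources.

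## I. Introduction

The violation of a Bell inequality [1] excludes a classical explanation only if the settings are sufficiently independent of the source being measured. Little dependence is needed to restore such an explanation [2–4], and a standard Bell experiment cannot limit how much is present.

Fritz [5] observed that a network can supply the limit. The settings $X$ and $Y$ are drawn from two further sources, and a third observer with access to both announces an auxiliary variable $R$. If the three sources are independent and $R=(X,Y)$ always holds, the settings are independent of the common source $\Lambda$.

Chaves *et al.* [6] made this argument quantitative through entropic inequalities, the simplest being

$$I(X,Y:\Lambda)\le H(X,Y|R),\tag{1}$$

and asked whether other techniques give better bounds. Their approach was tested experimentally [7], and Moreno *et al.* [8] recently obtained a linear program with much better noise tolerance. For independent settings, however, neither method certifies more freedom than $R$ contains. Both are almost vacuous once $R$ is much shorter than the settings.

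It is known that $R$ can be shortened in the smallest case: for binary settings, their product suffices to witness nonclassicality [9, 10]. Rigidity theorems, which show that certain distributions admit essentially one classical model, are also known [10–12]. To our knowledge, it has remained open how the length of $R$ must grow with that of the settings.

We answer this question up to constant factors. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^*n$ be the least $j$ with $\operatorname{tow}(j)\ge n$. Without noise, one bit certifies uniform settings of any length. At a small noise level $\varepsilon$, measured in total variation, a suitable variable with $k\ge2$ bits certifies settings of length $\operatorname{tow}(\Omega(k/\varepsilon))$. No choice of variable, and no method of analysis, goes beyond $\operatorname{tow}(O(k/\varepsilon))$.

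Several tools are borrowed. The one-bit result combines inflation [13] with Chow's argument that a threshold function is determined by its first-order correlations [14]. The noisy construction is inspired by Gowers's lower bound for the regularity lemma [15]. The converse uses a form of the Frieze–Kannan regularity lemma [16, 17], the usual counting argument and an entropy increment as in Ref. [18]. These alone lose a square root in the error, and an additional simulation step is needed to obtain the correct tower height.

Section II sets up the problem, and Sec. III treats a single bit. Section IV gives the noise-tolerant construction. Section V shows that it is optimal and applies both bounds to a quantum Bell test. Section VI discusses the results, and the appendices contain the proof of the simulation used in Sec. V.

## II. Measurement dependence and the auxiliary variable

### A. Classical models

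A *classical model* has three independent sources $U$, $V$ and $\Lambda$. Alice's setting and outcome $(X,A)$ are a function of $(U,\Lambda)$, Bob's pair $(Y,B)$ is a function of $(V,\Lambda)$, and $R$ is a function of $(U,V)$. This is the causal structure of Ref. [6], where $U$ and $V$ are called $U_x$ and $U_y$.

Private randomness can be absorbed into $U$ and $V$ without changing the joint distribution of $\Lambda$ and the observed variables. We take the sources to be finite, which does not change the set of observed distributions [19].

Logarithms are in base 2, and $h$ is the binary entropy. Two distributions are *$\varepsilon$-close* if their total variation distance is at most $\varepsilon$. For a function $f$, let $p_f$ be the distribution in which $(X,Y)$ is uniform and $R=f(X,Y)$. It is realized by $X=U$ and $Y=V$. We say that a model is $\varepsilon$-close to $p_f$ if its distribution of $(X,Y,R)$ is.

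### B. Quantifying measurement dependence

The measures used in Refs. [6, 8] are $I(X,Y:\Lambda)$ and

$$\mathcal M=\sum_{x,y,\lambda}|p(x,y,\lambda)-p(x,y)p(\lambda)|\in[0,2].$$

We control both through

$$\delta=\min_{\hat x,\hat y}\ \Pr\big[(X,Y)\ne(\hat x(U),\hat y(V))\big],$$

where the minimum runs over all functions $\hat x$ and $\hat y$.

**Lemma 1.** *Every classical model with $n$-bit settings satisfies $\mathcal M\le4\delta$ and $I(X,Y:\Lambda)\le h(\delta)+2n\delta$. If $(X,Y)$ is $\varepsilon$-close to uniform, then for every nonlocal game with classical value $\omega$ on uniform settings,*

$$\Pr[\mathrm{win}]\le\omega+2\delta+\varepsilon.\tag{2}$$

*Proof.* The optimal pair $(\hat X,\hat Y)=(\hat x(U),\hat y(V))$ is independent of $\Lambda$. The first bound follows from the triangle inequality. The second follows from $I(X,Y:\Lambda)\le H(X,Y|\hat X,\hat Y)$ and Fano's inequality.

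For the third, let Alice on input $x$ sample $U$ conditioned on $\hat x(U)=x$ and output $A(U,\Lambda)$, and let Bob act likewise. On inputs distributed as $(\hat X,\hat Y)$, this local strategy wins with probability at least $\Pr[\mathrm{win}]-\delta$. These inputs are $(\delta+\varepsilon)$-close to uniform. ∎

For comparison, suppose that the settings are uniform and that $R$ has $k$ bits. Each of the three upper bounds on $I(X,Y:\Lambda)$ in Lemma 1 of Ref. [6] is then at least $2n-k$. The linear program of Ref. [8] maximizes $\mathcal M$ over models in which $(X,Y)$ is a function of $(R,\Lambda)$, so its value is at least $2(1-2^{k-2n})$.

## III. One auxiliary bit

**Proposition 2.** *Let the settings take values in $\{1,\dots,m\}$. Let $f(x,y)=1$ if $x\ge y$ and $f(x,y)=0$ otherwise. Every classical model that is $\varepsilon$-close to $p_f$ has $\delta\le22m^2\varepsilon$.*

*Proof.* Put $\sigma=2R-1$ and $S(x,y)=x-y+\frac12$, so that $\frac12\le|S|\le m$. Take independent copies $\Lambda',\Lambda''$ of $\Lambda$, and set $Y'=Y(V,\Lambda')$ and $X''=X(U,\Lambda'')$.

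The pairs $(R,Y')$ and $(R,Y)$ have the same distribution, and $S$ is a sum of a function of $x$ and a function of $y$. Hence

$$\mathbb E[\sigma S(X,Y')]=\mathbb E[\sigma S(X,Y)]\ge\mathbb E|S(X,Y)|-2m\varepsilon .$$

The variables $X$ and $Y'$ are independent, so $(X,Y')$ is $2\varepsilon$-close to uniform and $3\varepsilon$-close to $(X,Y)$. It follows that

$$\mathbb E\big[\,|S(X,Y')|-\sigma S(X,Y')\,\big]\le5m\varepsilon .$$

The integrand is nonnegative, and it is at least 1 when $R\ne f(X,Y')$. Thus $\Pr[R\ne f(X,Y')]\le5m\varepsilon$. The same holds with $X''$ in place of $X$, so

$$\Pr[f(X,Y')\ne f(X'',Y')]\le10m\varepsilon .$$

Now $Y'$ is independent of $(X,X'')$ and is $\varepsilon$-close to uniform. Any two values of $x$ are distinguished by $f(x,y)$ for some $y$. The left side is therefore at least $\Pr[X\ne X'']/m-\varepsilon$, which gives $\Pr[X\ne X'']\le11m^2\varepsilon$.

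Fixing the best value of $\Lambda''$ turns $X''$ into a function of $U$. The argument for $Y$ is symmetric. ∎

For $\varepsilon=0$ and $m=2^n$, every model has $I(X,Y:\Lambda)=0$, although the right side of Eq. (1) is at least $2n-1$. By Eq. (2), every Bell test with uniform settings can be carried out with a noiseless binary auxiliary variable.

## IV. Certifying long settings in the presence of noise

The tolerance given by Proposition 2 is exponentially small in $n$. A second bit changes this.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $n\ge1$ and $k\ge2$ there is a function $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^k$ such that every classical model $\varepsilon$-close to $p_f$ satisfies*

$$\delta\le C\Big(1+\frac{\log^*n}{k}\Big)\varepsilon .\tag{3}$$

The idea is as follows. Suppose that a short part of $Y$ is already known to depend on $V$ alone. Use it as an address, and let $R$ reveal the addressed bit of a codeword that encodes an exponentially longer part of $X$. As $V$ varies, $R(U,V)$ spells out the codeword, so this part of $X$ depends on $U$ alone. It can then serve as the next address. The main task is to keep the errors from multiplying at each stage.

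### A. The auxiliary variable

For $n\le90$ the theorem follows from Proposition 2, so assume $n>90$. Put $q_0=2^{30}$ and $q_{t+1}=2^{q_t/16}$, and let $\mathbb F_t$ be the field with $q_t$ elements. By induction, $q_t\ge2^{30+2t}$ and $\log q_t\ge\operatorname{tow}(t+2)+5$.

Cut $x$ into blocks $x_0,\dots,x_L$, where $x_t$ has $3\log q_t$ bits and the last block may be shorter. Cut $y$ in the same way. Then $1\le L\le\log^*n$. For $t<L$, read the blocks as triples of field elements,

$$x_t=(\alpha_t,\beta_t,\gamma_t),\qquad y_t=(\alpha_t',\beta_t',\gamma_t'),$$

and define $z_t=\alpha_t\alpha_t'+\beta_t+\beta_t'$.

By Gilbert's bound [20], there are binary codes of length $q$ and distance at least $q/4$ with at least $2^{(1-h(1/4))q}$ words. Since $1-h(1/4)>3/16$ and block $t+1$ has at most $3q_t/16$ bits, we can fix such an encoding $E_t$ of block $t+1$, with positions indexed by $\mathbb F_t$.

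Let $\ell$ be the least power of two with $(k-1)\ell\ge L$, so that $\ell\le1+4L/k$. Divide the stages $t=0,\dots,L-1$ into at most $k-1$ groups of at most $\ell$ consecutive stages. Put

$$w_t=\tfrac1{16}\max\{2^{-t},1/\ell\},$$

and choose disjoint sets $Z_t,Z_t'\subset\mathbb F_t$, each of size $w_tq_t$. Stage $t$ is *active* if $z_t\in Z_t\cup Z_t'$. Within each group, $\sum_t2w_t\le3/8$.

The first bit of $f(x,y)$ compares $x_0$ with $y_0$ as in Proposition 2. Each group supplies one more bit, determined by its first active stage $t$:

- If $z_t\in Z_t$, the bit is position $\gamma_t'$ of $E_t(x_{t+1})$.
- If $z_t\in Z_t'$, the bit is position $\gamma_t$ of $E_t(y_{t+1})$.

The bit is 0 if no stage of the group is active. Unused bits are also 0.

We need one property of this selection rule. Write $x_{\le t}=(x_0,\dots,x_t)$. Let $g$ be a function of $y_{\le t}$ with values in $[0,1]$ and uniform average $\bar g$, and define

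$$\Gamma_g(x_{\le t})=\mathbb E_{y_{\le t}}\big[g(y_{\le t})\,\mathbf 1(z_t\in Z_t)\big],$$

with $y_{\le t}$ uniform. For uniform $x_{\le t}$, each $z_t$ is uniform, and the values of $z_t$ at two different $\alpha_t'$ are independent. So $\Gamma_g$ has mean $w_t\bar g$ and variance at most $w_t\bar g/q_t$. If $\bar g\le1/64$, Chebyshev's inequality gives

$$\Pr_{x_{\le t}}\big[\Gamma_g>w_t/32\big]\le\frac{2^{12}\bar g}{w_tq_t}\le2^{-14-t}\,\bar g .\tag{4}$$

The same holds with the parties exchanged and $Z_t'$ in place of $Z_t$.

### B. Proof of Theorem 3

We mark exceptional pairs $(u,\lambda)$ and $(v,\lambda)$ in rounds, and we never remove a mark. We describe the rules for Alice. Those for Bob are symmetric.

**Round 0.** Proposition 2, applied to the first blocks and the first bit of $R$, provides a function $\hat x_0(u)$. Mark $(u,\lambda)$ if any of the following holds:

1. $X_0(u,\lambda)\ne\hat x_0(u)$.
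2. $\Pr[R\ne f(X,Y)\mid u,\lambda]\ge1/(512\ell)$.
3. The value $x=X(u,\lambda)$ has $\Pr[X=x]>2\cdot2^{-n}$.

These events have probabilities $O(\varepsilon)$, at most $512\ell\varepsilon$ and at most $2\varepsilon$, respectively.

Call $\lambda$ *bad* if the probabilities that $(U,\lambda)$ and $(V,\lambda)$ are marked add up to more than $2^{-8}$, and *good* otherwise. To finish the round, mark all pairs with bad $\lambda$.

Let $d_t(\lambda)$ be the sum of these two probabilities after round $t$, and let $\bar d_t$ be its average over $\Lambda$. By Markov's inequality,

$$\theta:=\bar d_0+\varepsilon=O(\ell\varepsilon).$$

It suffices to prove $\delta=O(\theta)$, so we may assume $\theta\le2^{-10}$.

**The induction hypothesis.** After a given round, call $u$ *reliable* if $(u,\Lambda)$ is marked with probability below $1/2$. Call $(u,\lambda)$ *clean* if it is unmarked and $u$ is reliable. The probability that $(U,\Lambda)$ is not clean is at most twice the probability that it is marked.

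We prove the following statements after round $t$.

(a) On clean pairs, $X_{\le t}(u,\lambda)$ equals a function $\hat x_{\le t}(u)$ of $u$ alone, and likewise for Bob.

(b) For every $\lambda$, $d_t(\lambda)\le2d_0(\lambda)+\theta$. In particular, $\bar d_t\le3\theta$.

Both hold for $t=0$. Assume that they hold up to round $t<L$.

**Round $t+1$.** Here $y$ ranges over prefixes $y_{\le t}$, and $\pi$ is the uniform probability of one prefix. Using the marks after round $t$, define

$$\begin{aligned}\nu(y)&=\Pr[V\text{ reliable},\ \hat y_{\le t}(V)=y],\\ \nu_\lambda(y)&=\Pr[V\text{ reliable},\ \hat y_{\le t}(V)=y,\ (V,\lambda)\text{ marked}],\\ g_\lambda(y)&=\min\Big\{1,\ \frac{(\pi-\nu(y))_++\nu_\lambda(y)}{\pi}\Big\}.\end{aligned}$$

By (a), $\nu(y)\ge\Pr[Y_{\le t}=y,\ (V,\Lambda)\text{ clean}]$. Hence $\sum_y(\pi-\nu(y))_+\le\varepsilon+2\bar d_t$, and

$$\bar g_\lambda\le\varepsilon+2\bar d_t+d_t(\lambda)\le8\theta+2d_0(\lambda).\tag{5}$$

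For good $\lambda$ this is at most $1/64$. For good $\lambda$ and reliable $u$, we now mark $(u,\lambda)$ if

$$\Gamma_{g_\lambda}(\hat x_{\le t}(u))>w_t/32 .$$

**Proof of (b).** By the definition of reliability and rule 3, every prefix $x$ satisfies, after round $t$,

$$\Pr[U\text{ reliable},\ \hat x_{\le t}(U)=x]\le2\Pr[(U,\Lambda)\text{ clean},\ X_{\le t}=x]\le4\pi .$$

So the new marks for a given $\lambda$ have at most four times the probability in Eq. (4). Adding the two parties and using Eq. (5) gives

$$d_{t+1}(\lambda)-d_t(\lambda)\le2^{-11-t}\big(8\theta+2d_0(\lambda)\big).$$

These increments sum to at most $d_0(\lambda)+\theta$, which proves (b).

**Proof of (a).** Let $(u,\lambda)$ and $(u,\lambda')$ be clean after round $t+1$. They were clean after round $t$, so they produce the same prefix $x_{\le t}$. Suppose that they produce different blocks $x_{t+1}$.

Let $\mathcal D$ be the set of prefixes $y$ such that $t$ is the first active stage of its group, $z_t\in Z_t$, and the encodings of the two blocks differ at position $\gamma_t'$. For fixed $x_{\le t}$ and uniform $y$, the variables $z_0,\dots,z_t,\gamma_t'$ are independent and uniform. Hence

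$$\pi|\mathcal D|\ge\tfrac12\cdot w_t\cdot\tfrac14 .$$

Consider the event that $(V,\lambda)$ and $(V,\lambda')$ are both clean after round $t$ and that $\hat y_{\le t}(V)=y$. Its probability is at least

$$\big(\nu(y)-\nu_\lambda(y)-\nu_{\lambda'}(y)\big)_+\ge\pi\big(1-g_\lambda(y)-g_{\lambda'}(y)\big).$$

Neither of Alice's two pairs was marked in round $t+1$. Summing over $\mathcal D$ therefore gives a set of values $v$ with probability at least

$$\frac{w_t}8-2\cdot\frac{w_t}{32}=\frac{w_t}{16}\ge\frac1{256\ell}.$$

For each such $v$, the value of $f(X,Y)$ differs between $\lambda$ and $\lambda'$, while $R(u,v)$ is the same. Thus $R\ne f(X,Y)$ for at least one of $\lambda$ and $\lambda'$. One of Alice's two pairs must then have been marked by rule 2. This contradiction proves (a).

After round $L$ we obtain $\delta\le2\bar d_L\le6\theta=O(\ell\varepsilon)$, which is Eq. (3). ∎

## V. Limits of any auxiliary variable

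### A. The optimal noise tolerance

We now show that a short auxiliary variable always leaves room for a nearby model in which $\Lambda$ almost determines the settings.

**Theorem 4.** *There is an absolute constant $C'$ with the following property. Let $k\ge1$, $0<\varepsilon\le1/2$ and $N=\operatorname{tow}(\lceil C'k/\varepsilon\rceil)$. For every classical model in which $R$ has $k$ bits, there is a classical model with an $\varepsilon$-close distribution of $(A,B,X,Y,R)$ in which $U$ and $V$ take at most $N$ values each.*

Exact and approximate bounds on the cardinality of sources are known [19, 21]. The bound here holds in total variation and does not depend on the alphabets of Alice and Bob.

To describe the new model, rename the original sources $U,V$ as $S,T$, with distributions $\mu,\nu$ of full support.

- A *template* consists of independent finite random variables $U,V$ and a function $\rho(U,V)\in\{0,1\}^k$. Its *size* is the larger of the two alphabet sizes.
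- An *embedding* of the template is a random list $\big((s_u)_u,(t_v)_v\big)$ of values of $S$ and $T$, independent of $(U,V)$.
- The *density* of an embedding is taken relative to drawing all entries independently from $\mu$ and $\nu$. Its *height* is the maximum of this density.

**Proposition 5.** *With $k$, $\varepsilon$ and $N$ as in Theorem 4, let $R$ be any $k$-bit function of $(S,T)$. Some template of size at most $N$ has an embedding of height at most $N$ for which $(s_U,t_V,\rho(U,V))$ is $\varepsilon$-close to $(S,T,R)$.*

The proof is in Appendices A and B.

*Proof of Theorem 4.* Append the list to $\Lambda$. Alice applies her original response with $s_U$ in place of $S$, Bob applies his with $t_V$ in place of $T$, and the third observer outputs $\rho(U,V)$. This processing does not increase total variation distance. ∎

Fix a target $\mathcal M_0\in(0,2)$. Say that a distribution $p(x,y,r)$ *tolerates noise $\varepsilon$* if it has a classical model and every classical model $\varepsilon$-close to it has $\mathcal M\le\mathcal M_0$. Let $\varepsilon^*(n,k)$ be the supremum of the values $\varepsilon\le1$ tolerated by distributions with uniform $n$-bit settings and a $k$-bit auxiliary variable.

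**Theorem 6.** *For $n\ge2$ and $k\ge2$,*

$$\varepsilon^*(n,k)=\Theta\Big(\min\Big\{1,\frac{k}{\log^*n}\Big\}\Big),$$

*with constants that depend only on $\mathcal M_0$. The upper bound also holds for $k=1$.*

*Proof.* The lower bound follows from Theorem 3 and Lemma 1.

For the upper bound we may assume that $k/\log^*n$ is below a small constant. Apply Theorem 4 with $\varepsilon=2C'k/\log^*n$, so that $N\le n$. For each $\lambda$, the new model produces at most $N^2$ pairs $(x,y)$. Their unconditional probability is at most $N^24^{-n}+\varepsilon$. Hence

$$\mathcal M\ge2(1-\varepsilon-n^24^{-n})>\mathcal M_0 .\qquad∎$$

### B. Example: the Hidden Matching test

A particular Bell test might remain conclusive even when $\mathcal M$ cannot be bounded. The following example shows that Theorem 6 can also govern nonclassicality itself.

Let $D$ be a power of two. In the Hidden Matching game [22], Alice receives $\xi\in\{0,1\}^D$ and Bob receives a perfect matching on $\{0,1\}^{\log D}$, both uniformly distributed. Alice outputs $a\in\{0,1\}^{\log D}$. Bob outputs an edge $\{i,j\}$ of his matching and a bit $b$. They win if

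$$a\cdot(i\oplus j)\oplus b=\xi_i\oplus\xi_j .\tag{6}$$

By Theorems 4 and 5 of Ref. [22], the classical value is at most $\frac12+O(\log D/\sqrt D)$, while a quantum strategy always wins. In that strategy, $a$ and the edge are independent and uniform, and Eq. (6) fixes $b$.

Take $n=D^2$. Let $\xi$ be the first $D$ bits of $X$, and select the matching by reducing $Y$ modulo the number of matchings. For uniform settings and large $D$, each matching has at most twice its uniform probability, and the classical value is at most $2/3$.

Consider experiments in which $X=X(S)$ and $Y=Y(T)$ are uniform, $R$ is a $k$-bit function of the independent classical sources $S$ and $T$, and the outcomes come from this quantum strategy. Let $\operatorname{dist}(n,k)$ be the supremum, over these experiments, of the total variation distance from $p(a,b,x,y,r)$ to the classical set. Here Bob's outcome includes his edge.

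**Proposition 7.** *For $k\ge2$ and all sufficiently large $D$,*

$$\operatorname{dist}(n,k)=\Theta\big(\min\{1,k/\log^*n\}\big).$$

*Proof.* For the lower bound, use the function of Theorem 3. A classical model at distance $\varepsilon$ wins with probability at least $1-\varepsilon$. Equation (2) gives $1/3\le2\delta+2\varepsilon$, and Eq. (3) gives the claim.

For the upper bound, again assume that $k/\log^*n$ is small. Apply Proposition 5 with $\varepsilon=2C'k/\log^*n$, so that $N\le\log\log D$. Let $\Lambda$ contain the list and, independently for each $v$, a uniform edge $\{i_v,j_v\}$ of the matching selected by $Y(t_v)$ and a uniform bit $b_v$.

Bob outputs $Y(t_V)$ with the corresponding edge and bit. Alice outputs $X(s_U)$ with a uniformly chosen $a$ that satisfies Eq. (6) for all $v$ at once. If there is no such $a$, she chooses arbitrarily.

Suppose that the vectors $i_v\oplus j_v$ are linearly independent. Then solutions exist, and $a$ is uniform because the bits $b_v$ are. In this case the outcomes follow the quantum rule.

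If the entries $t_v$ were independent samples of $T$, these vectors would be independent and would take each value with probability at most $2/(D-1)$. They would then be linearly dependent with probability at most $2^{N+1}/(D-1)$. The embedding multiplies this probability by at most its height. The total error is therefore at most

$$\varepsilon+\frac{N2^{N+1}}{D-1}=O(k/\log^*n).\qquad∎$$

## VI. Discussion

Equation (1) suggests that each certified bit of freedom costs a bit of the auxiliary variable. The true cost is far smaller. The variable $R$ comes from one table $R(u,v)$, which must agree with the settings for almost every value of $\Lambda$, and a table can be rigid even when its entries are short. Noise limits this rigidity, and Theorem 6 gives the limit up to constant factors.

The results have some restrictions. They concern classical models with exactly independent sources, and distributions rather than finite samples. The converse applies to certificates that tolerate every perturbation of a given size, and it says nothing about a noise process that is known exactly. The constant in Theorem 3 is very large, so that theorem establishes a scaling law and is not an experimental proposal.

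We have not determined the noise tolerance of a single bit. For $k=1$, Proposition 2 and Theorem 6 place it between $\Omega(4^{-n})$ and $O(1/\log^*n)$. It is also open whether Theorem 3 survives when the competing models may use quantum sources, as cryptographic applications would require.

## Appendix A: Regularity, resampling and reweighting

We consider real functions $F_r(s,t)$ with $r\in\{0,1\}^k$, with the norm $\|F\|=\sum_r\mathbb E|F_r|$. Expectations over $(s,t)$ refer to $\mu\times\nu$. A *kernel* is a nonnegative function $W$ with $\sum_rW_r=1$ everywhere. The *output* of an embedding is

$$K_r(s,t)=\frac{\Pr[s_U=s,\ t_V=t,\ \rho(U,V)=r]}{\mu(s)\nu(t)} .$$

For outputs and kernels, $\|K-W\|$ is twice the total variation distance between the corresponding distributions. Mixing two embeddings of the same template averages their outputs, and the height of the mixture is at most the larger height.

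A *grid* $\Pi$ consists of a partition of the values of $S$ and a partition of the values of $T$. Its *order* is the larger number of parts, and its *cells* are the products of parts. We write $F_\Pi$ for the average of $F$ over each cell. A function of the list is *$\Pi$-measurable* if it depends on each entry only through its part.

The grid is *$\eta$-regular for $F$* if

$$\big|\mathbb E[(F-F_\Pi)_r(s,t)\,\phi(s,t)\,g(s)\,g'(t)]\big|\le\eta\tag{A1}$$

for all $r$, all $g,g'$ with values in $[0,1]$, and all $\phi$ that are constant on cells and satisfy $|\phi|\le1$. The next lemma is standard [16, 17].

**Lemma 8 (regularity).** *If $\sum_r|F_r|\le1$ everywhere, every grid of order $m$ has a refinement of order at most $m2^{1/\eta^2}$ that is $\eta$-regular for $F$.*

*Proof.* If Eq. (A1) fails, then by convexity it fails for indicator functions $g$ and $g'$. Refining by these sets at most doubles the order and makes $\phi gg'$ constant on cells. By the Cauchy–Schwarz inequality and orthogonality, $\sum_r\mathbb E(F_\Pi)_r^2$ increases by more than $\eta^2$. This quantity lies in $[0,1]$, so there are at most $1/\eta^2$ steps. ∎

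**Lemma 9 (resampling).** *Let a template of size $N$ have an embedding with output $K$. Let $W$ be a kernel and $\Pi$ a grid of order $m$. Then the template has an embedding with $\Pi$-measurable density, height at most $(m/\varepsilon)^{2N}$, and output $K'$ satisfying*

$$\|K'-W_\Pi\|\le\|K-W\|+4\varepsilon .$$

*Proof.* Call a part *light* if its probability is below $\varepsilon/m$. Independently replace each entry of the list by a fresh sample from its own part or, if that part is light, from the whole of $\mu$ or $\nu$. Each entry contributes a $\Pi$-measurable factor of at most $m/\varepsilon$ to the density.

The new output is obtained by applying a stochastic map to $K$, and such maps contract the norm. Applied to $W$, this map gives $W_\Pi$ up to $4\varepsilon$, because the light parts have total probability at most $\varepsilon$ on each side. ∎

**Lemma 10 (reweighting).** *Let $\Pi$ be $\eta$-regular for a kernel $W$, with $W_\Pi\ge\gamma>0$. Let a template of size $N$ have an embedding with $\Pi$-measurable density, height $J$ and output $K$. Suppose that $\zeta:=2N^2J\gamma^{-N^2}\eta\le1/2$. Then the embedding can be reweighted to have height at most $2J\gamma^{-N^2}$ and output $K'$ satisfying*

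$$\|K'-W\|\le\|K-W_\Pi\|+2\zeta .$$

*Proof.* Put $G=W/W_\Pi$, so that $0\le G\le1/\gamma$ and $G_\Pi=1$. Since $K$ is constant on cells, $\|GK\|=1$ and $\|GK-W\|=\|K-W_\Pi\|$.

Multiply the density $\Phi$ by $\prod_{u,v}G_{\rho(u,v)}(s_u,t_v)$, and let $K^\circ$ be the output before normalization. We claim that $\|K^\circ-GK\|\le\zeta$.

Take a test function $\psi$ with $|\psi|\le1$. Then $\sum_r\mathbb E[K_r^\circ\psi_r]$ is an average, over the values $(u_0,v_0)$ of $(U,V)$, of

$$\mathbb E\Big[\Phi\ \psi_{\rho(u_0,v_0)}(s_{u_0},t_{v_0})\prod_{u,v}G_{\rho(u,v)}(s_u,t_v)\Big],$$

where the entries are drawn independently from $\mu$ and $\nu$. The corresponding expression for $GK$ keeps only the factor indexed by $(u_0,v_0)$.

Remove the other factors one at a time. Removing the factor $(u,v)$ changes the expectation by a term that contains $G-1=(W-W_\Pi)/W_\Pi$ at $(s_u,t_v)$. Fix all entries except $s_u$ and $t_v$. Then $\Phi/W_\Pi$ is constant on cells and at most $J/\gamma$. Every remaining factor, including $\psi$, involves at most one of these two entries.

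After splitting $\psi$ into its positive and negative parts, Eq. (A1) bounds the change by $2J\gamma^{-N^2}\eta$. There are fewer than $N^2$ steps, which proves the claim.

In particular, the total weight is within $\zeta$ of 1. Normalizing changes the output by at most $\zeta$ and at most doubles the height. ∎

## Appendix B: Proof of Proposition 5

Put $\kappa=\varepsilon2^{-k}$. We write $F\approx F'$ if $\|F-F'\|=O(\varepsilon)$, with an absolute constant. Given a grid of order $m$, call a quantity *tame* if it is bounded by a fixed number of iterated exponentials of $m+1/\kappa$. Tame bounds do not depend on the alphabets of $S$ and $T$.

The next lemma is the step that gives the correct tower height. It reproduces a perturbation of constant relative size with error only $O(\varepsilon)$.

**Lemma 11.** *Let $\Pi$ have order $m$. Let $W$ be a kernel with $W_\Pi\ge\kappa/2$ and $|W-W_\Pi|\le W_\Pi/16$ everywhere. Then some template of tame size has an embedding of tame height with output $\approx W$.*

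*Proof.* Write $W_0=W_\Pi$ and $\Delta=W-W_0$. Every refinement $\Pi'$ of $\Pi$ satisfies $|\Delta_{\Pi'}|\le W_0/16$, so all the target functions below are kernels. We use the following observation twice.

> (∗) Let $c\in\{2,8\}$. Suppose that a template of tame size has an embedding with output $\approx Q$, where $Q$ is a kernel with $Q_\Pi=W_0$. Then, for some refinement $\Pi'$ of tame order, the template has an embedding of tame height with output $\approx W_0+c(\Delta-\Delta_{\Pi'})$.

To see this, first resample with respect to $\Pi$. This gives a $\Pi$-measurable density of tame height with output $\approx W_0$. By Lemma 8, choose a refinement $\Pi'$ that is $\eta$-regular for $\Delta$. The kernel $W_0+c(\Delta-\Delta_{\Pi'})$ has $\Pi$-average $W_0$, and $\Pi$ is $c\eta$-regular for it. A tame value of $1/\eta$ makes $\zeta\le\varepsilon$ in Lemma 10, which proves (∗).

*Step 1: a coarse template.* Let $V$ be a random part $j$ on the $T$ side of $\Pi$, chosen with probability $\nu(j)$. Let $U=(i,(r_j)_j)$, where the part $i$ is chosen with probability $\mu(i)$ and each $r_j$ is drawn independently from $W_0$ on the cell $i\times j$. Put $\rho=r_j$. The size is at most $m2^{km}$.

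Drawing every entry from the part named by its index gives an embedding with output $W_0$. Apply (∗) with $c=8$. We obtain a refinement $\Pi_1$ and an embedding $\mathcal E$ with output

$$\approx W_0+8(\Delta-\Delta_1),\qquad\Delta_1:=\Delta_{\Pi_1}.$$

By construction, each entry of $\mathcal E$ still lies in the part named by its index, unless that part is light.

*Step 2: a finer template.* Build the same kind of template for the grid $\Pi_1$ and the kernel $W_0+8\Delta_1$, with variables $U=(i',(r'_{j'})_{j'})$ and $V=j'$. Let $i\supseteq i'$ and $j\supseteq j'$ be the corresponding parts of $\Pi$.

Add to $U$ a fair coin and a fresh list $(r_j)_j$, drawn as in Step 1 given $i$. Put $\rho=r_j$ on heads and $\rho=r'_{j'}$ on tails. This template has tame size. We embed it in two ways.

The first embedding draws each entry from its named part of $\Pi_1$. Its output is

$$\tfrac12W_0+\tfrac12(W_0+8\Delta_1)=W_0+4\Delta_1 .$$

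The second samples $\mathcal E$, and gives $u$ and $v$ the entries that $\mathcal E$ assigns to $(i,(r_j)_j)$ and to $j$. On heads, its output is that of $\mathcal E$.

On tails, given $(i,j)$, the value of $\rho$ is independent of the two selected entries and has distribution $(W_0+8\Delta_1)_\Pi=W_0$. The pair of entries is $O(\varepsilon)$-close to $\mu\times\nu$, and it lies in $i\times j$ except with probability at most $2\varepsilon$. The output on tails is therefore $\approx W_0$.

Altogether, the second embedding has output $\approx W_0+4(\Delta-\Delta_1)$. The equal mixture $\mathcal E'$ of the two embeddings has output $\approx W_0+2\Delta$. Its height need not be tame, because the second embedding repeats entries.

*Step 3: restoring a tame height.* Apply (∗) with $c=2$ to the template of Step 2 and the embedding $\mathcal E'$. We obtain a refinement $\Pi_2$ of tame order and an embedding of tame height with output $\approx W_0+2(\Delta-\Delta_{\Pi_2})$.

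Resampling $\mathcal E'$ with respect to $\Pi_2$ gives another embedding of tame height, with output $\approx W_0+2\Delta_{\Pi_2}$. The equal mixture of these two has output $\approx W_0+\Delta=W$. ∎

*Proof of Proposition 5.* It suffices to achieve error $O(\varepsilon)$, since rescaling $\varepsilon$ changes only $C'$. Define the kernel

$$W_r(s,t)=(1-\varepsilon)\,\mathbf 1[R(s,t)=r]+\kappa .$$

It is at least $\kappa$ everywhere, and it describes a distribution $\varepsilon$-close to that of $(S,T,R)$.

*Choosing two grids.* Start from the trivial grid $\Pi^0$. Given $\Pi^j$, let $N_j$ be the bound on size and height that Lemma 11 provides for a grid of its order. Choose $\eta_j$ so that

$$2N_j^3\kappa^{-N_j^2}\eta_j=\varepsilon,$$

and let $\Pi^{j+1}$ be the $\eta_j$-regular refinement for $W$ given by Lemma 8. Each step adds a bounded number of exponentials to the order.

The average entropy $H_j$ of the distribution $W_{\Pi^j}(s,t)$ lies in $[0,k]$. The difference $H_j-H_{j+1}$ equals the average relative entropy of $W_{\Pi^{j+1}}$ with respect to $W_{\Pi^j}$. Hence this average is at most $\varepsilon$ for some $j<\lceil k/\varepsilon\rceil$. Fix such a $j$, and write

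$$\Pi=\Pi^j,\qquad\Pi_*=\Pi^{j+1},\qquad W_0=W_\Pi,\qquad W_*=W_{\Pi_*}.$$

*Removing large deviations.* Clip each component of $W_*-W_0$ to the interval $[-W_0/40,\,W_0/40]$. By convexity there is an absolute constant $c_0$ such that, for all $z\ge0$,

$$\big(|z-1|-\tfrac1{40}\big)_+\le c_0\,(z\ln z-z+1).$$

Take $z=W_*/W_0$, multiply by $W_0$, sum over $r$ and average. The right side becomes a constant multiple of the average relative entropy. Thus clipping makes a change of norm $O(\varepsilon)$.

At each point, restore a zero sum over $r$ by shrinking either the positive or the negative components toward zero. This second change is no larger in norm than the first. Adding $W_0$ back gives a kernel $W'$ that is constant on the cells of $\Pi_*$ and satisfies

$$W'\approx W_*,\qquad|W'-W_0|\le W_0/40 .$$

It follows that $W'_\Pi\ge\kappa/2$ and $|W'-W'_\Pi|\le W_0/20\le W'_\Pi/16$.

*Building the embedding.* Apply Lemma 11 to $W'$ and $\Pi$, treating the parts of $\Pi_*$ as the values of the sources. Then replace each entry by an independent sample from that part. We obtain a template of size at most $N_j$ and an embedding with $\Pi_*$-measurable density, height at most $N_j$ and output $\approx W_*$.

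By the choice of $\eta_j$, Lemma 10 applies to $W$ and $\Pi_*$ with $\gamma=\kappa$ and $\zeta\le\varepsilon$. It gives output $\approx W$ and height at most $2N_j\kappa^{-N_j^2}$. Since $j<\lceil k/\varepsilon\rceil$, both size and height are at most $\operatorname{tow}(O(k/\varepsilon))$. ∎
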